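\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Exact rates in the renewal theorem for Gaussian subordinated sequences of every Hermite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We consider a random walk with positive drift whose steps are functions of a long memory Gaussian sequence and, possibly, of independent noise. The Gaussian covariance decays smoothly like $n^{-\alpha}$, $0<\alpha<1$, and its spectral density is comparable to $|\lambda|^{\alpha-1}$. The steps have all moments, and either satisfy Cram\'er's condition or are integer valued with span one. We prove that the remainder in Blackwell's renewal theorem is asymptotic to a positive multiple of $t^{-q\alpha-2d}$ for some integers $q\ge1$, $d\ge0$. The only exception occurs when all conditional moments of a step given the Gaussian sequence are constant. For steps whose conditional mean has Hermite rank $m$, the mean of the Vervaat process suggests that the remainder behaves like the covariance of the steps. The suggested formula holds for all such steps if and only if $(m-1)\alpha<2$. Beyond this threshold, fluctuations of the long run variance can take over and produce a remainder of order $t^{-2-\alpha}$, however large $m$ is.
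\end{quotation}

\section{Introduction}

Consider a stationary sequence $\{\eta_j,\,j\in\mathbb Z\}$ of jointly Gaussian standard normal variables with
\[
\rho_n:=\E(\eta_0\eta_n)\sim c_0n^{-\alpha},\qquad c_0>0,\quad 0<\alpha<1,
\]
and an i.i.d.\ sequence $\{\xi_j\}$ independent of it. For a real measurable function $G$ put
\[
Y_j=G(\eta_j,\xi_j),\qquad S_0=0,\qquad S_n=Y_1+\cdots+Y_n.
\]
We suppose that $Y_0$ has all moments and that $\mu:=\E Y_0>0$. If $G$ does not depend on its second argument, $\{Y_j\}$ is a subordinated sequence in the usual sense \cite{Taqqu}. The noise $\xi_j$ allows us to include stochastic duration and stochastic volatility models.

Let $r$ be the least positive integer for which $\E(Y_0^r\mid\eta_0)$ is not a.s.\ constant, with $r=\infty$ if there is none. For $r<\infty$ define, in terms of the monic Hermite polynomials $H_q$,
\begin{equation}\label{rank}
J_q:=\Cov(Y_0^r,H_q(\eta_0)),\qquad m:=\min\{q\ge1:J_q\ne0\}.
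\end{equation}
For a non-constant function of $\eta_0$ alone, $r=1$ and $m$ is the Hermite rank. Whenever $r=1$,
\[
\Cov(Y_0,Y_n)\sim \frac{J_m^2}{m!}\rho_n^m,
\]
while for $r\ge2$ the $Y_j$ are uncorrelated. Our subject is the renewal measure
\[
U(t,t+h]:=\sum_{n\ge0}P(t<S_n\le t+h)
\]
and the exact rate at which it approaches $h/\mu$.

\subsection{Vervaat processes}

For non-negative steps, let $N(t)=\min\{n\ge1:S_n>t\}$ and
\begin{equation}\label{QZ}
Q(t)=S_{[t]}+\mu N(\mu t)-2\mu t,\qquad Z(t)=\mu\int_0^tQ(s)\,ds.
\end{equation}
These are the Bahadur--Kiefer and Vervaat processes of the partial sums. The principle of Vervaat \cite{Vervaat} is that $Z(t)$ is close to $\frac12(S_{[t]}-\mu t)^2$. Strong forms of it were proved in \cite{CCRS} for independent steps, and by Cs\'aki, Cs\"org\H o and Kulik \cite{CCK} for long memory steps of Hermite rank one; see also \cite{CC}. The authors of \cite{CCK} point out that the principle cannot be differentiated pathwise, since $Q$ has no non-degenerate weak limit. They also ask what happens for higher Hermite ranks.

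We ask whether the principle can be differentiated in the mean. With $\Delta$ denoting the forward difference,
\begin{equation}\label{second}
\Delta^2\,\E Z(n)=\mu^2\int_n^{n+1}\big(U(\mu s,\mu s+\mu]-1\big)\,ds,
\qquad
\tfrac12\Delta^2\,\Var S_n=\Cov(Y_0,Y_{n+1}).
\end{equation}
Differencing twice therefore leads to the conjecture
\begin{equation}\label{naive}
U(t,t+h]-\frac h\mu\sim\frac h{\mu^3}\,\Cov(Y_0,Y_{[t/\mu]}),
\end{equation}
which is a renewal theorem with an exact remainder. We shall find the Hermite ranks for which it holds, and what replaces it for the others.

\subsection{Renewal theorems and counting processes}

For independent steps, Blackwell's theorem \cite{Blackwell} is accompanied by a detailed theory of the remainder. Under Cram\'er's condition, and with all moments finite, the remainder is smaller than every power of $t$ (Stone \cite{Stone}). Heavy tails produce power laws (see Doney \cite{Doney}). Renewal theorems for stationary steps under weak dependence conditions are due to Berbee \cite{Berbee} and Lalley \cite{Lalley}. For Markov dependence we refer to \cite{Alsmeyer}.

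Under long memory, the closest work concerns the variance of the stationary counting process, which is essentially the twice integrated remainder. Conditions for it to grow faster than linearly are given in \cite{DRV} and \cite{KS}. Deo, Hurvich, Soulier and Wang \cite{DHSW} showed that it grows with the same exponent as $\Var S_n$, under conditions that include a fractional Brownian limit for the sums. This agrees with (\ref{naive}), but does not give the remainder itself. Moreover, the leading term of the variance cannot detect the decay rate of an integrable remainder.

Under the regularity conditions (i)--(iv) below, we prove that for every $G$ with $r<\infty$ the remainder is asymptotic to a positive multiple of a power of $t$. No restriction is placed on $m\alpha$. Thus the Breuer--Major range $m\alpha>1$ \cite{BM} is included, and so are uncorrelated steps. In general the exponent is not determined by the covariance of the steps.

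The results and their consequences are stated in Section \ref{results}. In Section \ref{prelim} we establish a smoothness property that takes the place of mixing. In Section \ref{main} we express the remainder as the correlation of one Wick polynomial with its mirror image, which explains its sign. The explicit constants are computed in Section \ref{explicit}.

\section{Results}\label{results}

\subsection{Statements of results}

The following conditions are in force throughout.
\begin{itemize}
\item[(i)] For each $k\ge0$, $\ \Delta^k\rho_n\sim c_0(-1)^k\dfrac{\Gamma(\alpha+k)}{\Gamma(\alpha)}\,n^{-\alpha-k}$ as $n\to\infty$.
\item[(ii)] $\{\eta_j\}$ has a spectral density $f$ with $C^{-1}\le f(\lambda)|\lambda|^{1-\alpha}\le C$ for $0<|\lambda|\le\pi$.
\item[(iii)] $\mu>0$, and $\E|Y_0|^p<\infty$ for all $p\ge1$.
\item[(iv)] Either $\limsup_{|u|\to\infty}|\E e^{iuY_0}|<1$ (the Cram\'er case), or $Y_0$ is integer valued and $|\E e^{iuY_0}|<1$ for $0<|u|\le\pi$ (the lattice case).
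\end{itemize}
Conditions (i) and (ii) hold for long memory fractional Gaussian noise and for invertible long memory FARIMA sequences. The number $h>0$ is fixed. In the lattice case $t$ and $h$ are integers.

\begin{thm}\label{t1}
Assume {\rm(i)--(iv)}. If $r<\infty$, there are a constant $c>0$ and integers $q\ge1$, $d\ge0$, not depending on $h$, such that, as $t\to\infty$,
\begin{equation}\label{mainformula}
U(t,t+h]-\frac h\mu\sim c\,h\,t^{-\kappa},\qquad \kappa=q\alpha+2d\le m\alpha+2(r-1).
\end{equation}
If $r=\infty$, then $U(t,t+h]-h/\mu=O(t^{-A})$ for every $A$.
\end{thm}

The proof determines $\kappa$ and $c$ by a recursion with finitely many steps. The next two theorems give its outcome in the main cases. Write $R_q(x)=(c_0x^{-\alpha})^q$.

\begin{thm}\label{t2}
Assume {\rm(i)--(iv)}, $r<\infty$ and $(m-1)\alpha<2$. Then $\kappa=m\alpha+2(r-1)$ and
\[
U(t,t+h]-\frac h\mu\sim\frac{h\,J_m^2}{m!\,(r!)^2\mu^{2r+1}}\,R_m^{(2r-2)}(t/\mu).
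\]
\end{thm}

Now let $r=1$. For integers $1\le q\le m-2/\alpha$ put
\begin{equation}\label{Lambda}
\Lambda_q:=\sum_{k\in\mathbb Z}\frac{d^q}{dx^q}\,
\E\big[(G(\eta_0+x,\xi_0)-\mu)(G(\eta_k+x,\xi_k)-\mu)\big]\Big|_{x=0}.
\end{equation}
These numbers describe the response of the long run variance to a shift in the level of $\{\eta_j\}$, just as the $J_q$ describe the response of the mean. By Mehler's formula, a term with $k\ne0$ equals
\begin{equation}\label{Mehler}
\sum_{e\ge0}\frac{\rho_k^e}{e!}\sum_{i=0}^q\binom qiJ_{e+i}J_{e+q-i}=O(|\rho_k|^{m-q/2}),
\end{equation}
so (\ref{Lambda}) converges absolutely. Let $m'$ be the least $q$ in the stated range with $\Lambda_q\ne0$, and let $m'=\infty$ if there is none.

\begin{thm}\label{t3}
Assume {\rm(i)--(iv)}, $r=1$ and $\min(m\alpha,2+m'\alpha)<4+\alpha$. Then $\kappa=\min(m\alpha,2+m'\alpha)$ and
\[
U(t,t+h]-\frac h\mu\sim\frac{h\,J_m^2}{m!\,\mu^3}R_m(t/\mu)
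+\frac{h\,\Lambda_{m'}^2}{4\,m'!\,\mu^5}R_{m'}''(t/\mu),
\]
where the last term is omitted if $m'=\infty$.
\end{thm}

\subsection{Consequences of Theorems \ref{t1}--\ref{t3}}

We first settle the conjecture (\ref{naive}).

\begin{cor}\label{c1}
Assume {\rm(i)} and {\rm(ii)}, and fix $m\ge1$. Relation {\rm(\ref{naive})} holds for every $G$ satisfying {\rm(iii)}, {\rm(iv)} with $r=1$ and rank $m$ if and only if $(m-1)\alpha<2$. If $(m-1)\alpha>2$, then $\kappa=2+\alpha<m\alpha$ for every such $G$ with $\Lambda_1\ne0$.
\end{cor}

In view of Theorems \ref{t2} and \ref{t3}, we only need an example with $\Lambda_1\ne0$ when $(m-1)\alpha\ge2$. Take $G=\mu+H_m+H_{m+1}+H_{2m+2}$, which is positive for large $\mu$. For polynomials without noise, the sum in (\ref{Mehler}) also gives the term $k=0$. Hence $\Lambda_1=2(m+1)!\sum_k\rho_k^m$. This is positive, because the spectral density of $\{\rho_k^m\}$ is continuous and, being a convolution power of $f$, bounded away from zero.

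\begin{rem}
{\rm For $Y_j=\mu+H_m(\eta_j)$ the same formula gives $\Lambda_1=0$ and $\Lambda_2=2m\,m!\sum_k\rho_k^{m-1}>0$, whenever these are defined. Thus
\[
\kappa=\min(m\alpha,\,2+2\alpha)\qquad\text{for every } m\ge1.
\]
For another example, let $Y_j=\mu+g(\eta_j)\xi_j$ satisfy (iii), where $\xi_0$ is centered and has a density, $g>0$, and $g^2$ has Hermite rank one. The steps are uncorrelated, yet Theorem \ref{t2} with $r=2$ gives $\kappa=2+\alpha$.}
\end{rem}

Next, the fast convergence found by Stone characterizes independence within our class.

\begin{cor}
Assume {\rm(i)--(iv)}, and suppose that the law of $Y_0$ is determined by its moments. Then $U(t,t+h]-h/\mu=O(t^{-A})$ for every $A$ if and only if the $Y_j$ are independent.
\end{cor}

Indeed, if $r=\infty$, the conditional law of $Y_0$ given $\eta_0$ is a.s.\ the law of $Y_0$, and independence follows. If $r<\infty$, then $\Cov(Y_0^r,Y_n^r)>0$ for large $n$.

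Finally, we return to the counting and Vervaat processes.

\begin{cor}
Assume {\rm(i)--(iv)} in the Cram\'er case, with $Y_0>0$ a.s.\ and $r<\infty$. Let $\tilde N$ be the stationary point process whose intervals under the Palm measure are the $Y_j$. With $c$ and $\kappa$ from {\rm(\ref{mainformula})},
\[
\Cov\big(\tilde N(0,h],\tilde N(t,t+h]\big)\sim c\,\mu^{-1}h^2t^{-\kappa},
\]
\[
\Delta\,\E Q(n)\sim c\,\mu^{2-\kappa}n^{-\kappa},\qquad
\Delta^2\,\E Z(n)\sim c\,\mu^{3-\kappa}n^{-\kappa}.
\]
\end{cor}

By Campbell's formula, the covariance equals $\mu^{-1}\int_0^h(U(t-x,t-x+h]-h/\mu)\,dx$ for $t>h$. The other two statements follow from (\ref{QZ}) and (\ref{second}). In particular, distant counts are positively correlated, and their covariance never has a smaller order than that of the intervals.

\begin{rem}
{\rm Our conditions on moments and on the Gaussian sequence are stronger than those of \cite{CCK}. Our results concern expectations, and they do not provide the almost sure approximations for higher ranks that are asked for there.}
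\end{rem}

\section{Proofs}

The proofs combine two borrowed ideas. One is the subtraction of coboundaries, which goes back to Gordin \cite{Gordin}. The other is the approximation of a local functional by Wick polynomials graded by scaling dimension, familiar from renormalization theory \cite{Wilson,BS}. No result of these papers is needed.

Put $X_j=Y_j-\mu$, $\bar S_n=S_n-n\mu$, $\beta=1-\alpha/2$ and $\cF_n=\sigma(\eta_j,\xi_j:j\le n)$. The shift $T$ replaces every index $j$ by $j+1$, and the reflection $B\mapsto B^*$ replaces $j$ by $1-j$. Both preserve the law of $\{(\eta_j,\xi_j)\}$. A random variable is {\it local} if it has all moments and depends only on the indices in a finite interval, called its window. Let
\[
P_nB:=\E(T^nB\mid\cF_0).
\]
The norm $\|P_nB\|_2=\|\E(B\mid\cF_{-n})\|_2$ is non-increasing in $n$. We write $a_n\preceq n^\gamma$ if $a_n=O(n^{\gamma+\varepsilon})$ for every $\varepsilon>0$. A quantity is {\it negligible} if it is smaller than every negative power of the large parameter.

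We use three standard facts \cite{Janson}. Conditioning on a Gaussian subspace acts on the $q$th chaos as the $q$th tensor power of the orthogonal projection. In particular, it takes a Wick product to the Wick product of the projections. Lastly, a product of two Wick products is the sum, over partial pairings between them, of the paired covariances times the Wick product of the unpaired factors. When variables depend on disjoint sets of indices, the $\xi_j$ can be integrated out before these facts are applied.

\subsection{Preliminary results}\label{prelim}

\begin{lem}\label{l1}
For every $p$, $\|\bar S_n\|_p\le C_pn^\beta$. Moreover, $\E e^{iuS_n}$ is negligible uniformly in $|u|\ge n^{-\alpha/6}$, with $|u|\le\pi$ in the lattice case.
\end{lem}

\pf Since $f$ is bounded below, we may write $\eta_j=\eta_j'+\sigma\eta_j''$ with $0<\sigma<1$, where the $\eta_j''$ are i.i.d.\ standard normal and independent of the stationary Gaussian sequence $\eta'$. Given $\eta'$, the $Y_j$ are independent. The covariance matrix of $(\eta'_1,\ldots,\eta'_n)$ has norm $O(n^{1-\alpha})$. The Gaussian Poincar\'e inequality $\|F-\E F\|_p\le C_p\|\,|{\rm grad}\,F|\,\|_p$, valid for functions of a standard normal vector of any dimension \cite{Pisier}, therefore gives, for smooth $g$ and $p\ge2$,
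\begin{equation}\label{poinc}
\Big\|\sum_{j=1}^n\big(g(\eta_j')-\E g(\eta_0')\big)\Big\|_p\le C_pn^\beta\|g'(\eta_0')\|_p.
\end{equation}
Apply this to $g(\eta_0')=\E(Y_0\mid\eta_0')$, whose derivative $\sigma^{-1}\E(Y_0\eta_0''\mid\eta_0')$ has all moments. The remaining sum $\sum(Y_j-g(\eta_j'))$ is $O(n^{1/2})$ in $L^p$ by the conditional Marcinkiewicz--Zygmund inequality. This proves the first claim.

Now take $g(\eta_0')=1-|\E(e^{iuY_0}\mid\eta_0')|^2$. Its derivative is bounded uniformly in $u$. By Mehler's formula and (iv), its mean satisfies
\[
\bar g\ge\sigma^2(1-|\E e^{iuY_0}|^2)\ge C^{-1}\min(1,u^2)\ge C^{-1}n^{-\alpha/3}.
\]
Hence, by (\ref{poinc}),
\[
|\E e^{iuS_n}|\le\E\exp\Big(-\frac12\sum_{j\le n} g(\eta_j')\Big)\le e^{-n\bar g/4}+C_p(n^{-\alpha/2}/\bar g)^p
\]
for every $p\ge2$. \epf

Suppose that a sequence $(z_i)$ satisfies $\sum|z_i|\le CL$ and $\sum|\Delta z_i|\le C$, where $L\ge1$. Then $|\hat z(\lambda)|\le C\min(L,1/|\lambda|)$. By (ii), $\int|\hat z|^2/f\le CL^\alpha$ and $|\hat z|\le CL^\alpha f$. Parseval's formula and the Cauchy--Schwarz inequality give, for finite sums,
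\begin{align}
\Big|\sum a_iz_i\Big|&\le CL^{\alpha/2}\Big\|\sum a_i\eta_i\Big\|_2,\label{lin}\\
\Big|\sum a_ib_jz_{j-i}\Big|&\le CL^{\alpha}\Big\|\sum a_i\eta_i\Big\|_2\Big\|\sum b_j\eta_j\Big\|_2.\label{bilin}
\end{align}
By duality, (\ref{lin}) also holds when the $z_i$ lie in a Hilbert space.

Part (b) of the next lemma is our substitute for mixing. It says that correlations between the past and the future depend smoothly on the lag, uniformly over the variables involved.

\begin{lem}\label{l2}
For $k\ge0$ and $n\ge1$ the following hold.
\begin{itemize}
\item[\rm(a)] $\|P_n\Delta^k\eta_0\|_2\le C_kn^{-k-\alpha/2}$.
\item[\rm(b)] If $A$ depends on the indices $j\le0$ and $B$ on the indices $j\ge0$, then
\[
|\Delta_n^k\,\E(A\,T^nB)|\le C_kn^{-k}\|A\|_2\|B\|_2.
\]
\end{itemize}
\end{lem}

\pf For $k\ge1$, the sequence $z_i=n^{\alpha+k}\Delta^k\rho_{n+i}1_{\{i\ge0\}}$ satisfies the conditions above with $L=n$. Thus (\ref{lin}) gives (a) for $k\ge1$. Since $\eta_i\to0$ weakly in $L^2$, we have $P_n\eta_0=-\sum_{i\ge n}P_i\Delta\eta_0$, and (a) follows for $k=0$.

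Let $K_n$ be the restriction of $P_n$ to the closed linear span of $\{\eta_j,\,j\ge0\}$. By (\ref{bilin}), $\|\Delta^kK_n\|\le C_kn^{-k}$ for $k\ge1$. The Helson--Szeg\H o theorem \cite{HS} states that the spans of $\{\eta_j,\,j\le0\}$ and $\{\eta_j,\,j\ge1\}$ are at a positive angle if $\log f=g_1+\tilde g_2$, where $g_1$ is bounded, $\|g_2\|_\infty<\pi/2$ and the tilde denotes the conjugate function. By (ii) this holds with $g_2=\pm(1-\alpha)\arg(1-e^{i\lambda})$. So $\|K_n\|\le\tau$ for some $\tau\in(0,1)$ and all $n\ge1$.

By the discrete Leibniz rule, $\Delta^k(K_n^{\otimes q})$ is a sum of $q^k$ tensor products. In each of them at most $k$ factors are differenced, with total order $k$. Hence
\[
\|\Delta^k(K_n^{\otimes q})\|\le C_kq^k\tau^{q-k}n^{-k}\le C_k'n^{-k}
\]
uniformly in $q$. Expanding $A$ and $B$ into chaoses proves (b). \epf

\begin{lem}\label{l3}
If $B$ is local with window in $[1,\infty)$, then for all $j,k\ge0$,
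\[
\|\Delta_n^k\,\E(\bar S_n^j\,T^nB\mid\cF_0)\|_2\preceq n^{j-k}.
\]
\end{lem}

\pf We may assume $k\ge1$. Let $p>2$, and let $A$ be $\cF_0$-measurable with $\|A\|_p\le1$. Then $\E(A\bar S_n^jT^nB)$ is a fixed linear combination of sums, over $0<i_1<\cdots<i_b\le n$, of terms
\[
F(g_0,\ldots,g_b)=\E(A\,X_{i_1}^{e_1}\cdots X_{i_b}^{e_b}\,T^nB).
\]
Here $b\le j$, and $g_a=i_{a+1}-i_a\ge1$ are the gaps, with $i_0=0$ and $i_{b+1}=n+1$. Lemma \ref{l2}(b) and H\"older's inequality give $|\Delta_{g_a}^lF|\le Cg_a^{-l}$ for $l\le k$, uniformly in the other gaps.

The functions $\omega_a=g_a^k/(g_0^k+\cdots+g_b^k)$ add up to one. When the sum of the gaps is of order $n$, they satisfy $|\Delta_{g_a}^l\omega_a|\le Cg_a^{k-l}n^{-k}$ for $l\le k$. Thus $|\Delta_{g_a}^k(\omega_aF)|\le Cn^{-k}$. This remains true if $\omega_aF$ is extended by zero to $g_a\le0$, because its values for $1\le g_a\le k$ are $O(n^{-k})$.

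In the sum of $\omega_aF$, take the other $b$ gaps as summation variables. Then $n$ enters only through $g_a$, and the $k$th difference in $n$ is $O(n^{b-k})$. By duality, the variable in the lemma is $O(n^{j-k})$ in $L^{p'}$ for every $1<p'<2$. It is also $O(n^j)$ in $L^4$. Interpolation, with $p'$ close to $2$, finishes the proof. \epf

Fix an even real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
\psi_s(x)=s^{-1}\psi(x/s),\qquad u_s(y)=\sum_{n\ge0}\E\psi_s(S_n-y).
\]
The renewal measure can be smoothed at an almost macroscopic scale with negligible error.

\begin{lem}\label{l4}
Let $0<\varepsilon<1$ and $s=t^{1-\varepsilon}$. Then $U(t,t+h]-\int_t^{t+h}u_s(y)\,dy$ is negligible. In the lattice case the integral is replaced by the sum over the integers of $(t,t+h]$.
\end{lem}

\pf Choose a smooth $\chi\ge0$, supported in $[1/3,3]$ and equal to $1$ on $[1/2,2]$. Let $\nu=\sum_n\chi(n\mu/t)P(S_n\in\cdot\,)$. By the moment bound of Lemma \ref{l1}, the indices with $n\mu/t\notin[1/2,2]$ contribute negligibly to $U(t,t+h]$ and to $u_s(y)$, $t\le y\le t+h$. It is thus enough to compare $\nu$ with $\nu*\psi_s$.

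We claim that $\hat\nu(u)$ is negligible uniformly in $|u|\ge1/s$, with $|u|\le\pi$ in the lattice case. Lemma \ref{l1} covers $|u|\ge t^{-\alpha/8}$. For $1/s\le|u|\le t^{-\alpha/8}$, put $\ell=\lceil|u|^{-1-\delta}\rceil$, where $\delta>0$ is so small that $(1+\delta)\max(\beta,1-\varepsilon)<1$. Then $\ell=o(t)$, and both $|u|\ell^\beta$ and $(|u|\ell)^{-1}$ are bounded by a fixed negative power of $t$.

A smooth partition of unity and stationarity split $\hat\nu(u)$ into $O(t)$ sums of the form
\[
\sum_n\chi_1(n)e^{iu\mu n}\,\E(Ae^{iu\bar S_n}).
\]
Here $A$ is $\cF_0$-measurable, does not depend on $n$, and has modulus one. The function $\chi_1$ is supported in $[\ell,3\ell]$ and satisfies $|\Delta^k\chi_1|\le C_k\ell^{-k}$. Replacing $e^{iu\bar S_n}$ by its Taylor polynomial of degree $J-1$ costs $O(\ell(|u|\ell^\beta)^J)$. After $k$ summations by parts, Lemma \ref{l3} bounds each remaining term by $C\ell^{J+1}(|u|\ell)^{-k}$. Choosing first $J$ and then $k$ large proves the claim.

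In the lattice case, Fourier inversion now gives the lemma. In the Cram\'er case, the Fourier transform of $\nu-\nu*\psi_s$ is uniformly negligible. Given $A$, enclose $1_{(t,t+h]}$ between trapezoidal functions $g_-$ and $g_+$ with $\int(g_+-g_-)=O(t^{-A})$ and $\|\hat g_\pm\|_1=O(t^A)$. Their integrals against $\nu-\nu*\psi_s$ are negligible, and $\nu*\psi_s$ has a density bounded by $Ct$. The total error is $O(t^{1-A})$. \epf

\subsection{Proof of Theorem \ref{t1}}\label{main}

\noindent{\bf Jets.}
Introduce indeterminates $\theta,x_0,x_1,\ldots$. Give $\theta$ the weight $1$ and $x_l$ the weight $l+\alpha/2$. The weights of monomials form the discrete set
\[
\cD=\{q\alpha/2+d:\ q,d=0,1,2,\ldots\}.
\]
For $D\in\cD$, let $D^+$ be the next element of $\cD$, so that $D<D^+\le D+\alpha/2$. For a formal series $W$, let $[W]_w$ be its homogeneous part of weight $w$, and define $[W]_{<w}$ and $[W]_{\le w}$ accordingly. All three are polynomials.

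For a polynomial $W$, let $|W|$ be the sum of the absolute values of its coefficients. Let $W^\diamond$ be obtained by substituting $\Delta^l\eta_1$ for $x_l$ and reading products as Wick products.

Put $p_l(i)=\binom{i-1}{l}$. The {\it jet} $\cJ B$ of a local variable $B$ is the Taylor series at $x=0$ of
\[
\E B\Big(\eta+\sum_lx_lp_l,\ \xi\Big).
\]
It records the response of $\E B$ to a polynomial trend. The jet of the Wick product of $\eta_{i_1},\ldots,\eta_{i_q}$ is $\prod_a\sum_lx_lp_l(i_a)$. Thus the part of $\cJ B$ of degree $q$ comes from the $q$th chaos, and $\cJ(W^\diamond)=W$.

Let $T$ act on series by the substitution $x_l\mapsto x_l+x_{l+1}$. Then $T$ commutes with $\cJ$ and with $\diamond$. If $W$ is homogeneous of weight $w$, then $TW=W+\nabla W$ up to terms of weight at least $w+2$, where $\nabla$ is the derivation with $\nabla x_l=x_{l+1}$ and $\nabla\theta=0$.

\begin{lem}\label{l5}
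{\rm(a)} Fix $K$. For polynomials $W(x)$ with weights at most $K$,
\[
C_K^{-1}\sum_w|[W]_w|\,n^{-w}\le\|P_nW^\diamond\|_2\le C_K\sum_w|[W]_w|\,n^{-w}.
\]
The upper bound holds for $n\ge1$, and the lower bound for $n\ge n_K$.

{\rm(b)} If $B$ has window in $[-L,L]$ and $n\ge2L\ge2$, then
\[
\|P_n(B-[\cJ B]_{\le K}^\diamond)\|_2\le C_K(L/n)^K\|B\|_2.
\]

{\rm(c)} Let $v$ be real. Suppose that $B_L$, $L\ge1$, has window in $[-CL,CL]$, that $\|B_L\|_2\le CL^C$, and that $\|P_LB_L\|_2\preceq L^{-v}$. Then, for each $w$,
\[
|[\cJ B_L]_w|\preceq L^{w-v},\qquad
\max_{L\le n}\|P_n(B_L-[\cJ B_L]_{<v}^\diamond)\|_2\preceq n^{-v}.
\]
The bounds are uniform over families that satisfy the hypotheses uniformly.
\end{lem}

\pf (a) Put $y_l=P_n\Delta^l\eta_1$. It suffices to show that the eigenvalues of the Gram matrix of $n^{l+\alpha/2}y_l$, $l\le K$, are bounded above, and bounded below for large $n$. The same then holds for Wick monomials of bounded degree in these variables. The upper bound is Lemma \ref{l2}(a).

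For a unit vector $(b_l)$, let $g(x)=\sum_lb_l(x^{-\alpha})^{(l)}$. The variable
\[
n^{\alpha/2-1}\sum_{i=0}^ng(1+i/n)\eta_{-i}
\]
is $\cF_0$-measurable and has bounded variance. By (i), its covariance with $\sum b_ln^{l+\alpha/2}y_l$ tends to $c_0\int_1^2g^2$, uniformly in $(b_l)$. This limit is bounded away from zero because the derivatives of $x^{-\alpha}$ are linearly independent.

(b) On the span of $\{\eta_i,\,|i|\le L\}$ define linear functionals by $\pi_l(\eta_i)=p_l(i)$. By (\ref{lin}), $\|\pi_l\|\le CL^{l+\alpha/2}$. So the rank one operator $y_l\pi_l$ has norm $O((L/n)^{l+\alpha/2})$.

For $k\ge1$ put $z_i=P_n\eta_i-\sum_{l<k}p_l(i)y_l$. Newton's formula and Lemma \ref{l2}(a) give
\[
\|z_i\|_2+L\|\Delta z_i\|_2\le CL^kn^{-k-\alpha/2},\qquad |i|\le L.
\]
By (\ref{lin}) again, on the span in question,
\[
P_n=\sum_{l<k}y_l\pi_l+O\big((L/n)^{k+\alpha/2}\big)
\]
in operator norm. In particular, this restriction of $P_n$ is a contraction of norm $O((L/n)^{\alpha/2})$. The chaoses of $B$ with $q\alpha/2>K$ therefore contribute $O((L/n)^K)\|B\|_2$ altogether. For each of the other chaoses, take $k>K$ and expand the $q$th tensor power of the last display. The terms of weight at most $K$ add up to $P_n[\cJ B]_{\le K}^\diamond$, and the others are $O((L/n)^K)\|B\|_2$.

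(c) Take $n=\lceil L^{1+\varepsilon}\rceil$, and take $K\ge w$ so large that the error in (b) is $O(L^{-v})$. Since $\|P_nB_L\|_2\le\|P_LB_L\|_2$, the lower bound in (a) gives $|[\cJ B_L]_w|\preceq L^{(1+\varepsilon)w-v}$. As $\varepsilon$ is arbitrary, the first claim follows.

For the second claim, suppose first that $L\le n\le L^{1+\varepsilon}$. Then $\|P_nB_L\|_2$ and each $\|P_n[\cJ B_L]_w^\diamond\|_2$ are $\preceq L^{-v}$, and $L^{-v}\le n^{-v+\varepsilon|v|}$. If $n>L^{1+\varepsilon}$, choose $K\ge v$ so large that the error in (b) is $O(n^{-v})$. The terms with $v\le w\le K$ are bounded by $Cn^\varepsilon L^{w-v}n^{-w}\le Cn^{\varepsilon-v}$. \epf

\noindent{\bf Principal parts.}
An {\it observable} is a formal series $\Phi=\sum_{j\ge0}\theta^j\Phi_j$ whose coefficients are real local variables with a common window in $[1,\infty)$. With $\Sigma_L=\sum_{-L<i\le0}X_i$, write
\[
B_L=\sum_j\theta^jB_{L,j}:=e^{\theta\Sigma_L}\Phi,
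\qquad\text{so that}\qquad
P_nB_n=\E(e^{\theta\bar S_n}T^n\Phi\mid\cF_0).
\]
All operations act coefficientwise. We say that $\Phi$ has {\it order} $D\in\cD$ if $\|P_nB_{n,j}\|_2\preceq n^{j-D}$ for every $j$. An observable of order $D$ also has every smaller order, and every observable has order $0$.

\begin{lem}\label{l6}
Let $D\in\cD$ and $j\ge0$. Suppose that $\|P_nB_{n,i}\|_2\preceq n^{i-D}$ for all $i<j$. Then the polynomial $W_j=\lim_{L\to\infty}[\cJ B_{L,j}]_{\le D-j}$ exists, and
\begin{align}
|[\cJ B_{L,j}-W_j]_w|&\preceq L^{w+j-D^+}\quad\text{for every }w,\label{jet}\\
\|P_n(B_{n,j}-W_j^\diamond)\|_2&\preceq n^{j-D^+}.\label{princ}
\end{align}
\end{lem}

\pf Put $v=D^+-j$. For a weight $w$, the conditions $w<v$ and $w\le D-j$ are equivalent. If $L/2\le L'\le L$, then
\[
B_{L,j}-B_{L',j}=\sum_{i=1}^j\frac{(\Sigma_L-\Sigma_{L'})^i}{i!}\,B_{L',j-i}.
\]
The variable $\Sigma_L-\Sigma_{L'}$ is $\cF_{-L'}$-measurable. By Lemma \ref{l1}, its modulus exceeds $L^{\beta+\varepsilon}$ only with negligible probability, and all moments of the factors grow polynomially. Conditioning first on $\cF_{-L'}$ therefore gives
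\[
\|P_L(B_{L,j}-B_{L',j})\|_2\preceq L^{j-D-\alpha/2}\le L^{-v}.
\]
So Lemma \ref{l5}(c) applies to these increments. Their jets satisfy the bound $\preceq L^{w-v}$ in weight $w$. Dyadic summation proves the convergence for $w<v$, and (\ref{jet}) for all $w$.

Next write $B_{n,j}$ as the fixed variable $B_{1,j}$ plus $O(\log n)$ such increments. Lemma \ref{l5}(c) gives $\|P_n(B_{n,j}-[\cJ B_{n,j}]_{<v}^\diamond)\|_2\preceq n^{-v}$. By (\ref{jet}) and Lemma \ref{l5}(a), the truncated jet may be replaced by $W_j$. \epf

If $\Phi$ has order $D$, we call $W=\sum_{j\le D}\theta^jW_j$ its {\it principal part} at that order. It depends linearly on $\Phi$. By (\ref{princ}) and the lower bound of Lemma \ref{l5}(a), $W$ is homogeneous of weight $D$. It is the only such polynomial for which the left side of (\ref{princ}) is $o(n^{j-D})$ for all $j$. If $W=0$, then $\Phi$ has order $D^+$.

Define the coboundary of $a$ by
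\[
\partial a:=e^{\theta Y_1}Ta-a.
\]

\begin{lem}\label{l7}
Let $V=\sum\theta^jV_j$ be homogeneous of weight $D$. There is an observable $a$, polynomial in $\theta$, of order $D$ and with principal part $V$. For any such $a$, the observable $\partial a$ has order $D+1$ and principal part $(\mu\theta+\nabla)V$. If $V$ is a multiple of a power of $\theta$, one may take $a=V$.
\end{lem}

\pf Choose the coefficients $a_0,a_1,\ldots$ in turn. Suppose that the bounds required for order $D$ hold below the index $j$. Lemma \ref{l6}, with $a_j$ provisionally zero, produces a polynomial $W_j$. Set $a_j=(V_j-W_j)^\diamond$. This changes the limit to $V_j$, and (\ref{princ}) gives the required bound at the index $j$. For $j>D$ we get $a_j=0$. The last assertion of the lemma follows directly from $\|\bar S_n^i\|_2=O(n^{i\beta})$.

To treat the coboundary, write
\[
A_n:=\E(e^{\theta\bar S_n}T^na\mid\cF_0)=P_nV^\diamond+\sum_j\theta^je_{n,j}.
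\]
We have $\|e_{n,j}\|_2\preceq n^{j-D^+}$ by (\ref{princ}), and $\|\Delta^ke_{n,j}\|_2\preceq n^{j-k}$ for all $k$ by Lemma \ref{l3}. These bounds imply
\begin{equation}\label{diff}
\|\Delta e_{n,j}\|_2\preceq n^{j-1-D^+}.
\end{equation}
Indeed, let $M=[n^{1-\varepsilon}]$ and $p(x)=\sum_{l<k}\binom xl\Delta^le_{n,j}$. If $k$ is large, Newton's formula shows that $\|p(x)-e_{n+x,j}\|_2=O(n^{j-D^+})$ at the points $x=0,M,\ldots,(k-1)M$. Lagrange interpolation at these points gives $M\|p(1)-p(0)\|_2\preceq n^{j-D^+}$. Since $\varepsilon$ is arbitrary, (\ref{diff}) follows.

Now
\[
\E(e^{\theta\bar S_n}T^n\partial a\mid\cF_0)=e^{\mu\theta}A_{n+1}-A_n,
\qquad P_{n+1}V^\diamond=P_n(TV)^\diamond.
\]
By (\ref{diff}) and Lemma \ref{l5}(a), the first expression differs from $P_n((\mu\theta+\nabla)V)^\diamond$ by a series whose $j$th coefficient has norm $\preceq n^{j-1-D^+}$. \epf

Call $\Phi$ {\it admissible} if
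\begin{equation}\label{adm}
\Phi=1-\partial a,\qquad a=\frac1{\mu\theta}+a',
\end{equation}
where $a'$ is an observable that is polynomial in $\theta$. The pole cancels, so $\Phi$ is an observable. Its constant coefficient $\Phi_0=-X_1/\mu-(Ta_0'-a_0')$ has mean zero.

\begin{lem}\label{l8}
If $r<\infty$, there is an admissible $\Phi$ of some order $D$, with
\[
0<D\le D_*:=r-1+m\alpha/2,
\]
whose principal part is non-zero and free of $\theta$. If $r=\infty$, there are admissible observables of every order.
\end{lem}

\pf For a polynomial $W=\sum\theta^jW_j$, put $W^\circ=\sum(-\nabla/\mu)^jW_j$. The map $W\mapsto W^\circ$ annihilates the range of $\mu\theta+\nabla$. If $W$ is homogeneous of weight $D$, division gives
\[
W=(\mu\theta+\nabla)V+W^\circ,
\]
where $V$ is zero or homogeneous of weight $D-1$.

Start with $a'=0$ at order $0$, where the principal part is $\E\Phi_0=0$. Suppose that we have reached an admissible $\Phi$ of order $D$ with principal part $W$. Add to $a'$ the observable that Lemma \ref{l7} associates with $V$. The new $\Phi$ has order $D$ and principal part $W^\circ$. If $W^\circ\ne0$ we stop. Otherwise $\Phi$ has order $D^+$, and we repeat the step.

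If $r=\infty$ and $a'$ is non-random, then $\cJ B_L$ contains no variable $x_l$. Every principal part is then a multiple of a power of $\theta$. So $a'$ stays non-random and the recursion never stops.

Let $r<\infty$. It remains to show that no admissible $\Phi$ has order $D_*^+$. Put $\varphi=\sum_i\theta^i\E Y_0^i/i!$. Modulo $\theta^r$ we have $\E(e^{\theta Y_i}\mid\eta)\equiv\varphi$. Integrating out the $\xi_i$ with $i\le0$ gives
\begin{equation}\label{mod}
\cJ B_L\equiv(e^{-\mu\theta}\varphi)^L\,\cJ\Phi\pmod{\theta^r}.
\end{equation}
Consider only monomials of degree $m$ in the $x_l$ and of weight at most $D_*$. Their degree in $\theta$ is less than $r$. If $\Phi$ had order $D_*^+$, their coefficients in $\cJ B_L$ would tend to zero. By (\ref{mod}), none of them could then occur in $\cJ\Phi$, since one of least weight would have the same coefficient in every $\cJ B_L$.

On the other hand, integrate out $\xi_1$ in the terms of (\ref{adm}) that contain $e^{\theta Y_1}$. The part of $\cJ\Phi$ of degree $m$ in the $x_l$ is seen to be
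\begin{equation}\label{lead}
-\frac{J_m}{\mu\,r!\,m!}\,\theta^{r-1}x_0^m-(\varphi T-1)A\pmod{\theta^r},
\end{equation}
where $A$ is the corresponding part of $\cJ a'$. Thus $A\ne0$. Let $V$ be its lowest homogeneous part. The lowest part of $(\varphi T-1)A$ is $(\mu\theta+\nabla)V$, which is non-zero, as its highest power of $\theta$ shows. It must cancel the first term of (\ref{lead}). Applying $W\mapsto W^\circ$, we obtain $\nabla^{r-1}x_0^m=0$. This is false, since $\nabla^{r-1}x_0^m$ contains the monomial $x_0^{m-1}x_{r-1}$. \epf

\noindent{\bf The two-point function.}
For an observable $\Phi$ define $\gamma_j(n)$ by
\[
\sum_j\theta^j\gamma_j(n)=\E\big(\Phi^*\,e^{\theta\bar S_n}\,T^n\Phi\big).
\]

\begin{lem}\label{l9}
Let $\Phi$ have order $D$ and a principal part $W$ that is free of $\theta$. Then
\[
b_W:=\lim_{n\to\infty}n^{2D}\,\E(W^{\diamond*}\,T^nW^\diamond)
\]
exists, and is positive unless $W=0$. Moreover,
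\[
\gamma_0(n)=(b_W+o(1))n^{-2D},\qquad|\gamma_j(n)|\preceq n^{j-D-D^+}\quad(j\ge1).
\]
\end{lem}

\pf The covariance of $(\Delta^l\eta_1)^*$ and $T^n\Delta^{l'}\eta_1$ is $\Delta^{l+l'}\rho_{n+1}$. By (i),
\[
n^{\alpha+l+l'}\Delta^{l+l'}\rho_{n+1}\to\frac{c_0}{\Gamma(\alpha)}\int_0^\infty(-x)^{l+l'}x^{\alpha-1}e^{-x}\,dx.
\]
The limit is a strictly positive definite matrix in $(l,l')$. Let $(\zeta_l)$ be a centered Gaussian vector with this covariance. By Wick's formula, $b_W$ is the second moment of the Wick polynomial $W$ in the $\zeta_l$. This proves the first assertion.

Fix $j$ and a small $\varepsilon>0$. Put $\ell_i=[n^{1-i\varepsilon}]$ and $\Psi_i=B_{\ell_i}^*\,T^nB_{\ell_i}$ for $1\le i\le j+2$. Then $\Psi_i=(1+v_i)\Psi_{i+1}$, where $1+v_i$ is the exponential of $\theta$ times the sum of the $X_k$ over
\[
(\ell_{i+1},\ell_i]\cup(n-\ell_i,n-\ell_{i+1}].
\]
Each $v_i$ is divisible by $\theta$. Iterating, we obtain
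\begin{equation}\label{gap}
\Phi^*e^{\theta\bar S_n}T^n\Phi\equiv\sum_{i=1}^{j+1}\Pi_i\Psi_{i+1}\pmod{\theta^{j+1}},
\qquad
\Pi_i=e^{\theta(\bar S_{n-\ell_1}-\bar S_{\ell_1})}v_1\cdots v_{i-1}.
\end{equation}
The series $\Pi_i$ depends only on the indices in $(\ell_i,n-\ell_i]$, so long gaps separate it from the two factors of $\Psi_{i+1}$. Its constant coefficient is $1$ for $i=1$ and $0$ otherwise. For $e\ge1$, its coefficient of $\theta^e$ is $O(n^{e-\alpha/2})$ in every $L^p$.

Write $L=\ell_{i+1}$ and $\ell=\ell_i$. By (\ref{gap}), $\gamma_j(n)$ is a finite sum of terms
\[
\E(B_{L,k}^*\,\Pi\,T^nB_{L,k'}),\qquad k+e+k'=j,
\]
where $\Pi$ is the coefficient of $\theta^e$ in $\Pi_i$. Condition on $\cF_{n-\ell}$ and use Lemma \ref{l5}(b) to replace $B_{L,k'}$ by $[\cJ B_{L,k'}]_{\le K'}^\diamond$. Since $L/\ell=O(n^{-\varepsilon})$, the error is $O(n^{-2D-1})$ for large $K'$. The new factor has moments of polynomial size, by (\ref{jet}). The reflected form of Lemma \ref{l5}(b), with a still larger $K$, then allows us to replace $B_{L,k}$ by $[\cJ B_{L,k}]_{\le K}^\diamond$ with the same error.

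For monomials $M(x)$ and $M'(x)$ of weights $w$ and $w'$,
\begin{equation}\label{three}
|\E(M^{\diamond*}\,\Pi\,T^n(M')^\diamond)|\le C\ell^{-w-w'}\|\Pi\|_2.
\end{equation}
To see this, expand the product of the two Wick monomials and condition on the indices in $(\ell,n-\ell]$. A pair $x_l,x_{l'}$ contributes $O(n^{-\alpha-l-l'})$. The projection of an unpaired factor $x_l$ has norm $O(\ell^{-l-\alpha/2})$, by Lemma \ref{l2}(a) or its reflection.

Split each truncated jet into $W_k$ and a remainder, recalling that $W_0=W$ and $W_k=0$ for $k\ge1$. In (\ref{three}), a factor $W$ contributes $O(\ell^{-D})$. By (\ref{jet}), the part of weight $w$ of a remainder contributes at most
\[
Cn^\varepsilon L^{w+k-D^+}\ell^{-w}\le Cn^{k-D^++O(\varepsilon)}.
\]
The constant in $O(\varepsilon)$ depends only on $j$ and $D$. Since $D^+\le D+\alpha/2$, every term that contains a remainder or has $e\ge1$ is $O(n^{j-D-D^++O(\varepsilon)})$. The only other term is $\E(W^{\diamond*}T^nW^\diamond)$, and it occurs only for $j=0$. As $\varepsilon$ is arbitrary, the lemma follows. \epf

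\noindent{\bf Completion of the proof.}
Let $\Phi=1-\partial a$ be admissible, of order $D$, with a principal part $W$ that is free of $\theta$. Choose an integer $J$ with $J\alpha/4>2D+2$, and then
\[
0<\varepsilon<\min\big(\alpha/4,\,(D^+-D)/J\big).
\]
Put $s=t^{1-\varepsilon}$ and $F(x)=\psi_s(x-y)$. The estimates below are uniform in $t\le y\le t+h$.

We now let $\theta$ act on functions as $d/dx$. Thus $e^{\theta b}$ is translation by $b$, and we set $\theta^{-1}F(x)=-\int_x^\infty F$. Since $a'$ is a polynomial, $a$ and $\Phi$ become commuting random operators; in particular, $\theta^{-1}(e^{\theta Y_1}-1)F(x)=\int_0^{Y_1}F(x+z)\,dz$. Define
\[
\langle A,B\rangle_n=\E\big[(A^*\,e^{\theta S_n}\,T^nB)F(0)\big].
\]
Then $\sum_n\langle1,1\rangle_n=u_s(y)$. By the definition of $\partial$ and stationarity,
\[
\langle\Phi,\partial a\rangle_n=\Delta_n\langle\Phi,a\rangle_n,\qquad
\langle\partial a,1\rangle_n=\Delta_n\langle a,1\rangle_n.
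\]
The function $\theta^{-1}F$ and its derivatives are bounded and vanish at $+\infty$, and $S_n\to\infty$ in probability. So $\langle\Phi,a\rangle_n$ and $\langle a,1\rangle_n$ tend to zero. Telescoping twice gives
\[
\sum_{n\ge0}\langle\Phi,\Phi\rangle_n=u_s(y)+\langle a,1\rangle_0+\langle\Phi,a\rangle_0.
\]
On $|x|\le t/2$, the function $\theta^{-1}F+1$ and all its derivatives are negligible. By (iii), it follows that, up to negligible terms, $\langle a,1\rangle_0=-1/\mu$ and $\langle\Phi,a\rangle_0=-\E\Phi_0/\mu=0$. By Lemma \ref{l1}, the indices with $n\mu/t\notin[1/2,2]$ also contribute negligibly. Hence, with negligible error,
\[
u_s(y)-\frac1\mu=\sum_{t/2\le n\mu\le2t}\langle\Phi,\Phi\rangle_n.
\]

For these $n$, Taylor's formula at $n\mu$ and Lemma \ref{l1} give
\[
\langle\Phi,\Phi\rangle_n=\sum_{j<J}\gamma_j(n)F^{(j)}(n\mu)+O\big((t^\beta/s)^J\big).
\]
By the choice of $J$, the errors add up to $O(t^{-2D-1})$. We have $\sum_n|F^{(j)}(n\mu)|=O(s^{-j})$. By Lemma \ref{l9}, each $j$ with $1\le j<J$ therefore contributes
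\[
\preceq t^{-D-D^++j\varepsilon},
\]
which is $o(t^{-2D})$. For $j=0$, the weights $F(n\mu)$ have bounded absolute sum, are concentrated on $n\sim t/\mu$, and have a sum tending to $1/\mu$. Together with Lemma \ref{l4}, this yields
\begin{equation}\label{final}
U(t,t+h]-\frac h\mu=\frac h\mu\,(b_W+o(1))\,(t/\mu)^{-2D}.
\end{equation}

If $r<\infty$, take $\Phi$ from Lemma \ref{l8}. Then $b_W>0$. Since $W$ is a non-constant polynomial in the $x_l$, we have $2D=q\alpha+2d$ with $q\ge1$. This proves (\ref{mainformula}) with $\kappa=2D\le2D_*$ and $c=\mu^{\kappa-1}b_W$. If $r=\infty$, then (\ref{final}) holds with $W=0$ for every $D\in\cD$. \epf

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}\label{explicit}

We follow the recursion of Lemma \ref{l8}. As long as the principal parts contain no $x_l$, the recursion continues, and Lemma \ref{l7} allows us to keep $a'$ non-random. It is therefore enough to find, for non-random $a'$, the terms of least weight that contain some $x_l$ and survive in the limit of $\cJ B_L$, and to check that their image under $W\mapsto W^\circ$ is non-zero.

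To evaluate $b_W$ we use the relation
\begin{equation}\label{const}
\E\big((\nabla^ex_0^q)^{\diamond*}\,T^n(\nabla^ex_0^q)^\diamond\big)\sim q!\,R_q^{(2e)}(n).
\end{equation}
Indeed, $(T-1)^eH_q(\eta_1)$ equals $(\nabla^ex_0^q)^\diamond$ up to terms of higher weight. The corresponding expectation for this variable is $q!\,\Delta_n^{2e}(\rho_{n+1}^q)$, and (i) with the Leibniz rule gives (\ref{const}).

\medskip\noindent{\bf Proof of Theorem \ref{t2}.}
The hypothesis says that $D_*<r+\alpha/2$. So a monomial of weight at most $D_*$ that contains some $x_l$ has degree less than $r$ in $\theta$. For non-random $a'$, the terms of $\cJ\Phi$ containing some $x_l$ are, modulo $\theta^r$,
\[
-\frac{\theta^{r-1}}{\mu\,r!}\sum_{q\ge m}\frac{J_q}{q!}x_0^q.
\]
By (\ref{mod}), the same is true of $\cJ B_L$. The recursion thus stops at $D_*$, with principal part
\[
W=-\frac{J_m}{\mu\,r!\,m!}(-\nabla/\mu)^{r-1}x_0^m.
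\]
The theorem follows from (\ref{final}) and (\ref{const}). \epf

\noindent{\bf Proof of Theorem \ref{t3}.}
Put $D=\min(m\alpha/2,\,1+m'\alpha/2)$, so that $D<2+\alpha/2$. A monomial of weight at most $D$ that contains some $x_l$ is then of the form $x_0^q$, $x_0^{q-1}x_1$ or $\theta x_0^q$. In the last case $q\le m-2/\alpha$. For non-random $a'$,
\[
B_{L,0}=-\frac{X_1}\mu,\qquad
B_{L,1}=-\frac{2X_1\Sigma_L+X_1^2}{2\mu}-(1+a_0')X_1+\text{constant}.
\]
The jet of $X_1$ is $\sum_{q\ge m}J_qx_0^q/q!$. For $1\le q\le m-2/\alpha$, stationarity and (\ref{Lambda}) show that the coefficient of $x_0^q$ in $\cJ B_{L,1}$ tends to $-\Lambda_q/(2\mu\,q!)$. Hence the recursion stops at $D$, with principal part
\[
W=\Big[-\frac{J_m}{\mu\,m!}\,x_0^m+\frac{\Lambda_{m'}}{2\mu^2\,m'!}\,\nabla x_0^{m'}\Big]_D,
\]
where the second term is absent if $m'=\infty$. If both terms have weight $D$, they belong to different chaoses because $m'<m$, so their contributions to $b_W$ add. The theorem follows from (\ref{final}) and (\ref{const}). \epf

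\end{document}
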